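\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\tr}{\operatorname{tr}}

\title{\textbf{Pathwidth Bounds the Cost--Congestion Threshold\\
in Single-Source Unsplittable Flow}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goemans' conjecture is false: making a single-source flow unsplittable at no extra cost can require an overload greater than the maximum demand \(D\). Whether an overload of \(O(D)\) always suffices is open, and the best general bound is \(O(D\log k)\) for \(k\) terminals. We prove the \(O(D)\) statement for networks of bounded pathwidth. In an acyclic network of pathwidth at most \(w\), with arbitrary demands and costs, every fractional flow can be made unsplittable without increasing its cost and without changing any arc load by more than
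\[
2(w+2)^8D.
\]
For fixed \(w\) the routing can be found in polynomial time. We also show that bounded rounding error survives when gadgets of any size are chained along interfaces of bounded size, provided each gadget has bounded error when fed from its interface.

The main tool is a discrepancy theorem for real vectors arranged on a line. If their entries are bounded and the interaction across every cut has rank at most \(R\), they can be rounded without bias and with error \(O(R^4)\), however long the line is. Closure under path splicing supplies the rank bound for flows.
\end{abstract}

\section{Introduction}

A single-source flow is unsplittable if each terminal receives its whole demand along one path. Dinitz, Garg, and Goemans showed that any fractional flow can be replaced by an unsplittable one with overload at most the maximum demand \(D\) on every arc \cite{dgg}. Goemans conjectured that this can be done at no extra cost. Rybin refuted the conjecture in July 2026 \cite{rybin,ge}. The remaining question is whether the conjecture holds with some constant multiple of \(D\).

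Afrasyab studied the mechanism behind the counterexample \cite{afrasyab}. He showed that additive load bounds can encode every finite loopless independence system, and he defined the threshold \(\tau^\star\) of an instance as the least overload, in units of \(D\), that permits a cost-preserving routing. He asked which restrictions on the graph constrain such lower bounds, naming planarity, genus, treewidth, and series-parallel structure. He also stressed that a gadget must withstand every hybrid route obtained by splicing paths together.

We use splicing to prove an upper bound. Suppose a small set of vertices separates the network. The parts of a path that lie beyond the separator can be redrawn knowing only their endpoints. The choices on one side therefore affect the expected loads on the other side through a space of small dimension. In a network of bounded pathwidth such separators occur all along a line, and we show that this is enough to round with bounded error.

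The difficulty is that flow need not follow the line. A path may run in both directions, so a choice affects arcs on both sides of its terminal. A sweep from left to right controls the arcs ahead of it, but the errors on arcs behind it can accumulate. Recursive bisection controls both sides and loses a logarithm of the length. We replace bisection by a hierarchy of intervals whose depth is bounded in terms of the rank alone.

\subsection{Contributions}

\begin{enumerate}
\item For acyclic networks of pathwidth at most \(w\), every fractional flow is a convex combination of unsplittable flows, each within \(2(w+2)^8D\) of it on every arc (Theorem~\ref{thm:main}). Thus \(\tau^\star\le2(w+2)^8\), and the \(O(D)\) form of Goemans' conjecture holds in every class that excludes a fixed forest as a minor.
\item For fixed \(w\), a cost-preserving routing with this error can be computed in deterministic polynomial time (Proposition~\ref{prop:alg}).
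\item We prove a coupling theorem for vectors of bounded cut rank on a line (Theorem~\ref{thm:line}). It does not refer to flows.
\item We prove that a chain of gadgets with at most \(r\) interface vertices at each position has rounding error \(O(r^5C+r^{10})D\), if each gadget has error at most \(CD\) when fed from its interface (Theorem~\ref{thm:chain}). This covers chains of arbitrarily large planar gadgets whose interface vertices lie on one face.
\end{enumerate}

\subsection{Scope}

Pathwidth refers to the underlying undirected graph. We assume nothing about the demands, the degrees, the size of the loads, or the direction of the arcs relative to the decomposition. The class is far from planar: the graphs \(K_{3,n}\) have pathwidth at most three and unbounded genus. We do not settle the \(O(D)\) question for bounded treewidth or for general graphs. The exponent \(8\) has not been optimised, and our bound improves on \(O(D\log k)\) only when \(k\) is large compared with \(w\).

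\section{Related work}

Skutella proved Goemans' bound for demands that are totally ordered by divisibility \cite{skutella}. Morell and Skutella added lower bounds on the loads in that case, and conjectured that two-sided error \(D\) is attainable in every acyclic network \cite{morell}. B\'erczi, Liu, Reis, and Tarnawski disproved this, even without costs \cite{berczi}. Swamy, Traub, Vargas Koch, and Zenklusen showed that a support-preserving two-sided rounding theorem implies a cost-preserving one with twice the error \cite{stvz}.

For arbitrary demands, cost-preserving rounding with two-sided error \(D\) is possible in series-parallel digraphs \cite{almoghrabi}. Traub, Vargas Koch, and Zenklusen obtained two-sided error \(2D\) in planar acyclic digraphs \cite{tvz}. For general acyclic digraphs, Kumar and Swamy recently obtained two-sided error \(O(D\log k)\) at no extra cost, and overload \(O(D\log(1/\varepsilon))\) at \(1+\varepsilon\) times the cost \cite{kumar}. They report that Garg et al.\ found a two-sided logarithmic bound independently. We know of no earlier result for bounded pathwidth that combines exact cost preservation with an additive error independent of \(k\).

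Our proof uses several known ideas. Rounding while keeping few variables fractional goes back to Beck and Fiala \cite{beck}, and our sweeps follow the argument of B\'ar\'any and Grinberg for prefix sums \cite{barany}. Drawing paths at random from a fractional flow is due to Raghavan and Thompson \cite{raghavan}. Matrices with off-diagonal blocks of small rank are the quasiseparable matrices of Eidelman and Gohberg \cite{eidelman}, and controlling coefficients by a largest minor is the maximal-volume principle \cite{goreinov}. Our interval hierarchy resembles Simon's factorisation forests \cite{simon}, whose depth is bounded because the underlying semigroup is finite. Here the entries are arbitrary reals, and the decay of minors takes the place of finiteness.

\section{Model and definitions}

Let \(G=(V,A)\) be a finite acyclic digraph, possibly with parallel arcs, and let \(s\) be its source. Each terminal \(t\) in a finite set \(T\) has a demand \(d_t>0\) and is located at a vertex other than \(s\). We also write \(t\) for that vertex, and several terminals may share a vertex. Put \(D=\max_t d_t\). A vector \(x\in\R^A_{\ge0}\) is a \emph{feasible flow} if its net inflow at each \(v\ne s\) equals the total demand at \(v\). These data, including \(x\), form an \emph{instance}.

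A \emph{routing} \(P=(P_t)_{t\in T}\) consists of a directed \(s\)--\(t\) path for each terminal. We identify paths with their arc sets and write \(\chi^Q\) for the incidence vector of \(Q\subseteq A\). The load of \(P\) is
\[
y_P=\sum_{t\in T}d_t\chi^{P_t}.
\]
Given costs \(c\in\R^A_{\ge0}\), the threshold \(\tau^\star\) of \cite{afrasyab} is the least \(\lambda\ge0\) for which some routing satisfies \(c^Ty_P\le c^Tx\) and \(y_P(a)\le x(a)+\lambda D\) for all \(a\).

\begin{definition}[Balanced rounding]
A \emph{\(\lambda\)-balanced rounding} of an instance is a random routing \(P\) with \(\E y_P=x\) and \(\|y_P-x\|_\infty\le\lambda D\) in every outcome. A digraph with a specified source has \emph{rounding constant at most \(\lambda\)} if every instance on it has such a rounding.
\end{definition}

A balanced rounding never uses an arc with \(x(a)=0\).

\begin{definition}[Pathwidth]
A \emph{path decomposition} of \(G\) is a sequence of bags \(X_1,\ldots,X_n\subseteq V\) such that every arc has both ends in some bag, and the bags containing any given vertex form a nonempty interval. Its width is \(\max_i|X_i|-1\). The \emph{pathwidth} of \(G\) is the least possible width.
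\end{definition}

We record two standard facts.

\begin{lemma}[Costs and means]\label{lem:cost}
An instance has a \(\lambda\)-balanced rounding if and only if, for every \(c\in\R^A_{\ge0}\), some routing satisfies \(c^Ty_P\le c^Tx\) and \(\|y_P-x\|_\infty\le\lambda D\). In that case such a routing exists for every \(c\in\R^A\).
\end{lemma}

\begin{proof}
A balanced rounding has expected cost \(c^Tx\), so some outcome costs no more. Conversely, suppose \(x\) is outside the convex hull of the loads \(y_P\) within distance \(\lambda D\) of it. Some \(c\in\R^A\) then makes all these loads more expensive than \(x\). Number the vertices by a topological order \(\pi\), and add \(L(\pi(v)-\pi(u))\) to the cost of each arc \((u,v)\). This changes the costs of all feasible flows equally, and it makes \(c\) nonnegative for large \(L\).
\end{proof}

\begin{lemma}[Few fractional choices]\label{lem:vertex}
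Let \(\mu=(\mu_1,\ldots,\mu_n)\) be a family of probability distributions on finite sets, and let \(L\) be a linear map of rank at most \(K\). There is a random family \(\mu'\) with \(\E\mu'=\mu\) such that, in every outcome, \(L\mu'=L\mu\), each \(\mu'_j\) is supported within the support of \(\mu_j\), and at most \(K\) of the \(\mu'_j\) are not point masses.
\end{lemma}

\begin{proof}
The families with the required image and supports form a polytope containing \(\mu\). Write \(\mu\) as a convex combination of its vertices. The defining equations have rank at most \(n+K\), so a vertex has at most \(n+K\) positive coordinates.
\end{proof}

\section{A coupling theorem for bounded cut rank}\label{sec:line}

In this section \(A\) is any finite set, whose elements we call rows. Each row has a position \(\pos(a)\in\{1,\ldots,n\}\). Write \(A_{>i}\) for the rows with position greater than \(i\), and define \(A_{<i}\), \(A_{\le i}\), and \(A_{\ge i}\) similarly. For \(v\in\R^A\), put
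\[
\|v\|_i=\max_{a\in A_{>i}}|v(a)|,
\]
where an empty maximum is zero.

For each position \(j\), let \(\omega_j\) be a random variable with finitely many values, and let \(z_j=z_j(\omega_j)\in\R^A\). We assume the following for an integer \(R\ge1\).
\begin{enumerate}[label=(H\arabic*),leftmargin=3.2em]
\item Each \(z_j\) has mean zero, and any two of its values differ by at most \(1\) in every coordinate.
\item For every \(i\), the values of \(z_1,\ldots,z_i\), restricted to \(A_{>i}\), span a space of dimension at most \(R\). So do the values of \(z_i,\ldots,z_n\), restricted to \(A_{<i}\).
\end{enumerate}
In particular \(\|z_j\|_\infty\le1\). A \emph{coupling} is a joint distribution of the \(\omega_j\) with the given marginals. We seek a coupling under which \(\sum_jz_j\) is always small.

\subsection{Construction}

Let \(U_i\subseteq\R^A\) be the span of all values of \(z_1,\ldots,z_i\), so that \(U_1\subseteq\cdots\subseteq U_n\). For a tuple \(u=(u_1,\ldots,u_m)\) of vectors in \(\R^A\), define
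\[
\Delta_i(u)=\max_{a_1,\ldots,a_m\in A_{>i}}
\bigl|\det\bigl(u_\beta(a_\alpha)\bigr)_{\alpha,\beta=1}^m\bigr|.
\]
For the empty tuple put \(\Delta_i=1\). The quantity \(\Delta_i(u)\) is nonincreasing in \(i\).

A \emph{frame of order \(m\)} for an interval \([p,q]\) of positions is a tuple \(u\) of \(m\) vectors in \(U_p\) with
\begin{equation}\label{eq:frame}
\Delta_q(u)\ge\tfrac12\Delta_p(u)>0.
\end{equation}
The vectors of a frame are linearly independent on \(A_{>p}\), so \(m\le R\) by (H2).

We build a rooted tree of intervals. Its root is \([1,n]\) with the empty frame. A node \([p,q]\) with frame \(u\) is partitioned into children from left to right. Let \(p'\) be its first position not yet covered.
\begin{itemize}
\item If \(\Delta_{p'}(u,v)=0\) for all \(v\in U_{p'}\), the next child is \([p',p']\). It is a leaf and has no frame.
\item Otherwise, take the largest \(q'\in[p',q]\) such that \((u,v)\) is a frame for \([p',q']\) for some \(v\in U_{p'}\). The value \(q'=p'\) qualifies. The next child is \([p',q']\) with such a frame, and it is partitioned in turn.
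\end{itemize}
A non-leaf node of depth \(m\) has a frame of order \(m\). Hence the tree has depth at most \(R+1\), and each position lies in at most \(R+1\) non-root nodes.

\begin{lemma}[Halving]\label{lem:halving}
Let \([p',q']\) be a child, other than the last, of a node with frame \(u\). Then
\[
\Delta_{q'+1}(u,v)\le\tfrac12\Delta_{p'}(u,v)
\qquad\text{for every }v\in U_{p'}.
\]
\end{lemma}

\begin{proof}
If the right side is zero, monotonicity gives the claim. Otherwise the child was formed by the second rule, and a violation would contradict the maximality of \(q'\).
\end{proof}

\subsection{Interval sums}

For each non-root node \([p,q]\), call the pair \(([p,q],A_{>q})\) a \emph{test}. Repeat the construction with the order of the positions reversed. The second tree gives further tests, of the form \(([p,q],A_{<p})\). Each position lies in the intervals of at most \(2(R+1)\) tests. For any test \((I,B)\), the values of the \(z_j\) with \(j\in I\), restricted to \(B\), span a space of dimension at most \(R\). Put
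\[
M=4R(R+1).
\]

\begin{lemma}[Simultaneous tests]\label{lem:tests}
There is a coupling such that, in every outcome,
\[
\Bigl|\sum_{j\in J}z_j(a)\Bigr|\le M
\]
for every test \((I,B)\), every subinterval \(J\subseteq I\), and every \(a\in B\).
\end{lemma}

\begin{proof}
Maintain distributions \(\mu_j\), initially the laws of the \(\omega_j\), and let \(z_j(\mu_j)\) denote the mean of \(z_j\) under \(\mu_j\). Step \(i\), for \(i=1,\ldots,n\), changes only \(\mu_1,\ldots,\mu_i\). It preserves the equations
\begin{equation}\label{eq:tests}
\sum_{j\in I,\ j\le i}z_j(\mu_j)\big|_B=0
\qquad\text{for all tests \((I,B)\) with \(i\in I\)}.
\end{equation}
These hold at the start of the step. Indeed, \(z_i(\mu_i)\) is still zero, and each such interval either begins at \(i\) or was treated in step \(i-1\). The equations have rank at most \(2R(R+1)=M/2\). Step \(i\) applies Lemma~\ref{lem:vertex} to them, leaving at most \(M/2\) of \(\mu_1,\ldots,\mu_i\) that are not point masses. After step \(n\), draw each \(\omega_j\) from \(\mu_j\). Every step preserves the expectation of \(\mu_j\), so the result is a coupling.

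A point mass never changes again. Each other term of \eqref{eq:tests}, as it stands after step \(i\), differs from its final value by at most \(1\) in each coordinate. The final sum over any initial segment of \(I\) is therefore at most \(M/2\) in absolute value on \(B\). A subinterval is a difference of two initial segments.
\end{proof}

\begin{theorem}[Coupling on a line]\label{thm:line}
Under \textup{(H1)} and \textup{(H2)}, there is a coupling such that, in every outcome,
\[
\Bigl\|\sum_{j=1}^nz_j\Bigr\|_\infty\le24(R+1)^4.
\]
\end{theorem}

\begin{proof}
Fix an outcome of the coupling in Lemma~\ref{lem:tests}. We first show that, for every \(i\),
\begin{equation}\label{eq:oneside}
\Bigl\|\sum_{j\le i}z_j\Bigr\|_i\le1+M(R+1)(3R+4).
\end{equation}
Let \(I_0\supseteq I_1\supseteq\cdots\supseteq I_\ell=\{i\}\) be the path from the root of the first tree to the leaf containing \(i\). Then \(\ell\le R+1\). For \(m<\ell\), let \(S_m\) be the sum of the \(z_j\) over the positions of \(I_m\) that precede \(I_{m+1}\). Thus
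\[
\sum_{j\le i}z_j=z_i+\sum_{m=0}^{\ell-1}S_m.
\]

Fix \(m\). Write \(I_m=[p,q]\), let \(u\) be its frame, and put \(\delta=\Delta_q(u)>0\). By \eqref{eq:frame}, we have \(\Delta_j(u)\le2\delta\) for all \(j\in I_m\). Expansion along the last column gives
\begin{equation}\label{eq:laplace}
\Delta_j(u,v)\le2(m+1)\delta\,\|v\|_j
\qquad(j\in I_m,\ v\in\R^A).
\end{equation}

List the children of \(I_m\) that precede \(I_{m+1}\) from right to left as \([p_1,q_1],[p_2,q_2],\ldots\). Let \(p_0\le i\) be the first position of \(I_{m+1}\), so that \(q_h+1=p_{h-1}\). Let \(\sigma_h\) be the sum of the \(z_j\) over \([p_h,q_h]\). The test of that child gives \(\|\sigma_h\|_{q_h}\le M\). Since \(\sigma_h\in U_{p_g}\) for \(1\le g<h\), Lemma~\ref{lem:halving} applies to each of the \(h-1\) intervening children. Together with monotonicity and \eqref{eq:laplace}, it gives
\[
\Delta_i(u,\sigma_h)
\le\Delta_{p_0}(u,\sigma_h)
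\le2^{1-h}\Delta_{p_{h-1}}(u,\sigma_h)
\le2^{1-h}\Delta_{q_h}(u,\sigma_h)
\le2^{2-h}(m+1)\delta M.
\]
The function \(v\mapsto\Delta_i(u,v)\) is a seminorm, and \(S_m=\sum_h\sigma_h\). Hence
\begin{equation}\label{eq:minor}
\Delta_i(u,S_m)\le4(m+1)\delta M.
\end{equation}

Choose rows \(a_1,\ldots,a_m\in A_{>q}\) on which the determinant of \(u\) has absolute value \(\delta\). If \(m\ge1\), the test of \(I_m\) gives \(|S_m(a_\alpha)|\le M\) for each of these rows. Let \(a\in A_{>i}\), and expand the determinant of \((u,S_m)\) on the rows \(a_1,\ldots,a_m,a\) along its last column. The cofactor of \(S_m(a)\) has absolute value \(\delta\). Each other cofactor has absolute value at most \(\Delta_i(u)\le2\delta\). By \eqref{eq:minor},
\[
\delta\,|S_m(a)|\le4(m+1)\delta M+2m\delta M.
\]
So \(\|S_m\|_i\le(6m+4)M\). Since \(\sum_{m=0}^R(6m+4)=(R+1)(3R+4)\), this proves \eqref{eq:oneside}.

Now take a row at position \(i\). Inequality \eqref{eq:oneside}, applied at \(i-1\), bounds the contribution of the positions \(j<i\). The second tree gives the same bound for \(j>i\), and \(z_i\) contributes at most \(1\). The total is at most
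\[
3+8R(R+1)^2(3R+4)
=3+24(R+1)^4-8(R+1)^2(2R+3)
\le24(R+1)^4.\qedhere
\]
\end{proof}

\section{A rounding theorem for bounded pathwidth}\label{sec:flow}

We represent \(x\) by one random path for each terminal and then couple these paths in two stages. The first stage decides how each path crosses the bag of its own terminal. The second fills in the two sides.

\subsection{Backward walks}

Delete the arcs with \(x(a)=0\). For an arc \(a\) with head \(v\), put
\[
\rho(a)=\frac{x(a)}{x(\delta^-(v))},
\]
where \(\delta^-(v)\) is the set of arcs entering \(v\). The \emph{backward walk} from a vertex repeatedly chooses an entering arc according to \(\rho\) and moves to its tail. By flow conservation and acyclicity, a walk started at a vertex with positive inflow ends at \(s\). Let \(\nu_t\) be the resulting law on \(s\)--\(t\) paths, so that
\begin{equation}\label{eq:product}
\nu_t(Q)=\prod_{a\in Q}\rho(a).
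\end{equation}

\begin{lemma}[Mean load]\label{lem:mean}
If each \(P_t\) has law \(\nu_t\), then \(\E y_P=x\).
\end{lemma}

\begin{proof}
For \(v\ne s\), let \(f(v)\) be the expected total demand whose walk visits \(v\). An arc \(a\) with head \(v'\) has expected load \(\rho(a)f(v')\). Also, \(f(v)\) is the demand at \(v\) plus the expected load on the arcs leaving \(v\). Induction in reverse topological order gives \(f(v)=x(\delta^-(v))\), and the claim follows.
\end{proof}

\subsection{Traces}

Take a path decomposition of width at most \(w\), and add \(s\) to every bag. After repeating bags, we obtain a decomposition \(X_1,\ldots,X_n\) and can give all arcs and terminals distinct positions, so that \(X_{\pos(a)}\) contains both ends of \(a\) and \(X_{\pos(t)}\) contains \(t\). Set
\[
R=\binom{w+2}{2}.
\]

For an \(s\)--\(t\) path \(Q\), let \(\tr_i(Q)\) be the set of pairs \((u,v)\) such that some maximal nonempty subpath of \(Q\) within \(A_{>i}\) runs from \(u\) to \(v\). For distinct \(u,v\in X_i\) joined by a directed \(u\)--\(v\) path within \(A_{>i}\), draw such a path with probability proportional to the product of \(\rho\) over its arcs, and let \(\beta_i^{uv}\) be its mean incidence vector. Let \(W_i\subseteq\R^{A_{>i}}\) be the span of these vectors. By acyclicity, each unordered pair contributes at most one vector. Hence \(\dim W_i\le R\).

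\begin{lemma}[Splicing]\label{lem:splice}
Let \(\pos(t)\le i\), and let \(Q\) have law \(\nu_t\).
\begin{enumerate}[label=\textup{(\alph*)}]
\item The set \(\tr_i(Q)\) is determined by \(Q\cap A_{\le i}\), and its pairs consist of vertices of \(X_i\).
\item Given \(\tr_i(Q)\), the sets \(Q\cap A_{\le i}\) and \(Q\cap A_{>i}\) are independent.
\item Given any event of positive probability determined by \(Q\cap A_{\le i}\), the mean of \(\chi^Q\), restricted to \(A_{>i}\), lies in \(W_i\).
\end{enumerate}
\end{lemma}

\begin{proof}
The path alternates between maximal subpaths in \(A_{\le i}\) and in \(A_{>i}\), and these occur in topological order. The endpoints of the subpaths on either side, together with \(s\) and \(t\), therefore determine those on the other side. An endpoint of a subpath in \(A_{>i}\) lies in a bag of index greater than \(i\). It is \(s\), or \(t\), or an end of an arc in \(A_{\le i}\), so it also lies in a bag of index at most \(i\). Thus it belongs to \(X_i\). This proves (a).

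Replace each maximal subpath by any path with the same endpoints on the same side. The result is an \(s\)--\(t\) walk, hence a path by acyclicity, and it has the same value of \(\tr_i\). The paths with a given value thus form a Cartesian product of sets of subpaths. The weight \eqref{eq:product} factors over this product, which proves (b). It also shows that, given \(Q\cap A_{\le i}\), the mean incidence vector of \(Q\cap A_{>i}\) is
\begin{equation}\label{eq:bridges}
\sum_{(u,v)\in\tr_i(Q)}\beta_i^{uv}\in W_i.
\end{equation}
Averaging proves (c).
\end{proof}

The lemma also holds with the order of the positions reversed. Call \(\omega_t=\tr_{\pos(t)}(P_t)\) the \emph{trace} of terminal \(t\). The \emph{left} and \emph{right parts} of its path are \(P_t\cap A_{<\pos(t)}\) and \(P_t\cap A_{>\pos(t)}\). No arc has position \(\pos(t)\), so these parts partition the path. Either part determines the trace, and the trace defined in the reversed order carries the same information.

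\begin{lemma}[Completion]\label{lem:complete}
Fix a trace of positive probability for each terminal. Let \(\kappa_t\) be the conditional law of the right part \(Q_t\), and let \(g_t\) be its mean incidence vector. The laws \(\kappa_t\) have a coupling such that, in every outcome,
\[
\Bigl\|\sum_td_t\bigl(\chi^{Q_t}-g_t\bigr)\Bigr\|_\infty\le(R+1)D.
\]
The same holds for the left parts.
\end{lemma}

\begin{proof}
For \(i\ge\pos(t)\), an \emph{\(i\)-history} of \(t\) is a value \(Z\) of \(Q_t\cap A_{\le i}\) with positive probability. Let \(\kappa_t^Z\) be \(\kappa_t\) conditioned on that value, and let \(g_t^Z\) be its mean incidence vector. The trace and the history together form an event determined by \(P_t\cap A_{\le i}\). By Lemma~\ref{lem:splice}(c), the restriction of \(g_t^Z\) to \(A_{>i}\) lies in \(W_i\).

Sweep through \(i=1,\ldots,n\). After step \(i\), each terminal with \(\pos(t)\le i\) has a distribution \(\mu_t\) on its \(i\)-histories. This represents the law \(\sum_Z\mu_t(Z)\kappa_t^Z\). We maintain
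\begin{equation}\label{eq:sweep}
\sum_{t:\,\pos(t)\le i}d_t\Bigl(\sum_Z\mu_t(Z)g_t^Z(a)-g_t(a)\Bigr)=0
\qquad(a\in A_{\ge i}).
\end{equation}
In step \(i\), first divide the weight of each \((i-1)\)-history among its extensions according to their conditional probabilities. If a terminal has position \(i\), give it the empty history. No represented law changes, so \eqref{eq:sweep} follows from the previous step. At most one arc has position \(i\), and \(\dim W_i\le R\), so these equations have rank at most \(R+1\). Apply Lemma~\ref{lem:vertex} to them. After step \(n\), draw \(Q_t\) from \(\mu_t\). The expectation of each represented law is preserved throughout, so \(Q_t\) has law \(\kappa_t\).

Let \(a\) have position \(i\). The right parts of terminals with \(\pos(t)>i\) cannot contain \(a\). If \(\mu_t\) is a point mass after step \(i\), then whether \(a\in Q_t\) is settled, and the term of \(t\) in \eqref{eq:sweep} has its final value. There are at most \(R+1\) other terms, and each differs from its final value by at most \(D\). For the left parts, reverse the order of the positions.
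\end{proof}

\begin{theorem}[Bounded pathwidth]\label{thm:main}
Every instance on an acyclic digraph of pathwidth at most \(w\) has a \(2(w+2)^8\)-balanced rounding. It can be chosen so that each \(P_t\) has law \(\nu_t\).
\end{theorem}

\begin{proof}
At the position \(j\) of terminal \(t\), take the trace \(\omega_t\), with its law under \(\nu_t\), and put
\[
z_j=\frac{d_t}{D}\Bigl(\E\bigl[\chi^{P_t}\mid\omega_t\bigr]-\E\chi^{P_t}\Bigr).
\]
At all other positions put \(z_j=0\). Condition (H1) holds because both expectations lie in \([0,1]^A\). For \(i\ge j\), the trace is determined by \(P_t\cap A_{\le i}\). Lemma~\ref{lem:splice}(c) then shows that every value of \(z_j\), restricted to \(A_{>i}\), lies in \(W_i\). This and the reversed statement give (H2).

Couple the traces by Theorem~\ref{thm:line}. By Lemma~\ref{lem:mean}, every outcome satisfies
\[
\Bigl\|\sum_td_t\,\E\bigl[\chi^{P_t}\mid\omega_t\bigr]-x\Bigr\|_\infty\le24(R+1)^4D.
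\]
Given the traces, apply Lemma~\ref{lem:complete} to the right parts and, independently, to the left parts. By Lemma~\ref{lem:splice}(b), the two parts for \(t\) form an \(s\)--\(t\) path with the correct conditional law. Thus \(P_t\) has law \(\nu_t\), and \(\E y_P=x\). Since \(R+1\le(w+2)^2/2\),
\[
\|y_P-x\|_\infty
\le\bigl(24(R+1)^4+2(R+1)\bigr)D
\le32(R+1)^4D
\le2(w+2)^8D.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
For every acyclic instance of pathwidth at most \(w\) and every \(c\in\R^A\), some routing satisfies
\[
c^Ty_P\le c^Tx
\qquad\text{and}\qquad
\|y_P-x\|_\infty\le2(w+2)^8D.
\]
In particular \(\tau^\star\le2(w+2)^8\). If the underlying graph of an acyclic instance excludes a forest on \(h\) vertices as a minor, the same conclusions hold with the constant \(2h^8\).
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:cost}. A graph that excludes a forest on \(h\) vertices as a minor has pathwidth at most \(h-2\) \cite{bienstock}.
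\end{proof}

For nonnegative costs, the cost bound and the upper load bounds also hold in digraphs with cycles. Cancelling flow around directed cycles increases neither the loads, the cost, nor the pathwidth of the support.

\section{Chains of gadgets}\label{sec:chain}

We now allow large pieces between the separators. Let \(A=A_1\cup\cdots\cup A_n\) be an ordered partition of the arcs of an acyclic digraph with source \(s\). Let \(B_i\) consist of \(s\) and every vertex that is incident with both \(A_h\) and \(A_j\) for some \(h<j\) with \(h\le i\le j\). The partition is an \emph{\(r\)-chain} if \(|B_i|\le r\) for all \(i\).

Call the vertices of \(\bigcup_iB_i\) \emph{ports}. A port incident with \(A_i\) belongs to \(B_i\), and a non-port has all its arcs in one part. The \emph{rooted piece} \(H_i\) consists of \(A_i\), a new source \(s_i\), and an arc from \(s_i\) to each port incident with \(A_i\).

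\begin{theorem}[Chaining]\label{thm:chain}
Suppose an acyclic digraph \(G\) has an \(r\)-chain whose rooted pieces all have rounding constant at most \(C\), where \(C\ge1\). Then \(G\) has rounding constant at most
\[
49(r+1)^5C+(r+1)^{10}.
\]
\end{theorem}

\begin{proof}
Fix an instance. For a vertex \(v\) with positive inflow, let \(\gamma_v\in[0,1]^A\) be the mean incidence vector of the backward walk from \(v\). Put \(\gamma_s=0\).

We first move all terminals to ports. Let \(T_i\) be the set of terminals at non-ports of the \(i\)th piece. Stop their backward walks at the first port, and prefix each resulting path by the arc from \(s_i\). The mean load is a feasible flow for \(T_i\) on \(H_i\). Let \(\omega_i\) be a \(C\)-balanced rounding of it. Write \(\ell_i\in\R^A\) for its load on \(A_i\), and \(m_{i,b}\) for its load on the arc \((s_i,b)\). Put
\[
f_i=\ell_i+\sum_bm_{i,b}\gamma_b,
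\]
where the sum is over the ports at which a walk can stop. The Markov property gives \(\E f_i=\sum_{t\in T_i}d_t\gamma_t\). Any two values of \(f_i\) differ by at most \(2(r+1)CD\) in each coordinate.

Give the arcs of \(A_i\) position \(i\). Suppose \(b\) is incident with \(A_j\) and \(j\le i\). The backward walk from \(b\) meets \(B_i\) before it uses an arc of \(A_{>i}\). On \(A_{>i}\), therefore, \(\gamma_b\) is a combination of the vectors \(\gamma_v\) with \(v\in B_i\), while \(\ell_j\) vanishes. The same argument applies in the other direction. Thus the vectors
\[
z_i=\frac{f_i-\E f_i}{2(r+1)CD}
\]
satisfy (H1) and (H2) with \(R=r\). Couple the \(\omega_i\) by Theorem~\ref{thm:line}. Fix the chosen paths within the parts \(A_i\), and move each terminal \(t\in T_i\) to the first vertex \(b(t)\) of its path. For a terminal already at a port, put \(b(t)=t\). Terminals moved to \(s\) need no further routing. The vector
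\[
x'=\sum_td_t\gamma_{b(t)}
\]
is a feasible flow for the remaining ones. The sum \(x'+\sum_i\ell_i\) has mean \(x\) and differs from \(x\) by at most \(48(r+1)^5CD\) on each arc.

We next round \(x'\). Its restriction to \(A_i\) is conserved at every non-port. It therefore decomposes into at most \(\binom r2\) flows \(\varphi_e\), each of positive value \(F_e\) from a port \(u\) to another port \(v\) of that piece. Acyclicity gives \(\varphi_e(a)\le F_e\) for all \(a\). Replace each \(\varphi_e\) by a single arc \(e=(u,v)\) carrying \(F_e\). This yields an acyclic instance on the ports, with path decomposition \(B_1,\ldots,B_n\). Theorem~\ref{thm:main} gives a random routing whose loads \(Y_e\) satisfy
\[
\E[Y_e\mid x']=F_e,\qquad|Y_e-F_e|\le2(r+1)^8D.
\]
Given this routing, place the demands that use \(e\) at \(v\). The flow \((Y_e/F_e)\varphi_e\), fed through \((s_i,u)\), is feasible for them on \(H_i\). Replace their uses of \(e\) by the \(u\)--\(v\) paths of a \(C\)-balanced rounding of that flow. Given \(x'\), their load has mean \(\varphi_e\), and it differs from \(\varphi_e\) by at most \(CD+|Y_e-F_e|\) on each arc.

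Append the paths fixed in the first stage. By acyclicity, each terminal obtains a directed path from \(s\). The mean load is \(x\), and the error on each arc, divided by \(D\), is at most
\[
48(r+1)^5C+\binom r2\bigl(C+2(r+1)^8\bigr)
\le49(r+1)^5C+(r+1)^{10}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:chain}
Let \(G\) be an acyclic digraph with an \(r\)-chain.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If every rooted piece is planar, then \(G\) has rounding constant \(O(r^{10})\).
\item If every part has at most \(m\) arcs, then \(G\) has rounding constant \(O(r^5\log(m+1)+r^{10})\).
\end{enumerate}
\end{corollary}

\begin{proof}
We use two known theorems on acyclic instances with nonnegative costs. A routing with \(c^Ty_P\le c^Tx\) can be chosen with \(\|y_P-x\|_\infty\le2D\) if the graph is planar \cite{tvz}, and with \(\|y_P-x\|_\infty=O(D\log(k+1))\) if there are \(k\) terminals \cite[Theorem~4.6]{kumar}. Terminals at a common vertex can first be moved to separate pendant vertices. Lemma~\ref{lem:cost} turns both statements into balanced roundings. This gives (a), with \(C=2\).

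In (b), a rooted piece has at most \(3m\) arcs. For any instance on it, apply Lemma~\ref{lem:vertex} to the laws \(\nu_t\) and the load map. At most \(3m\) terminals remain split. Rounding their flow by the second theorem gives \(C=O(\log(m+1))\).
\end{proof}

\section{Discussion and limitations}

The constant in Corollary~\ref{cor:main} cannot be \(1\) once \(w\ge3\). In the notation of \cite{ge}, Rybin's graph has the path decomposition
\[
\{s,v,t_1\},\quad\{s,u,v,w\},\quad\{s,u,w,t_2\},\quad\{u,w,t_3\}.
\]
We do not know whether the best constant must grow with the pathwidth. Unbounded growth would refute the general \(O(D)\) statement.

Hybrid routes are necessary. Put \(n\) pairs of parallel arcs in series, with \(n\) unit demands at the last vertex and flow \(n/2\) on each arc. Restrict terminal \(j\) to the two complementary paths described by column \(j\) of a Hadamard matrix \(H\) of order \(n\). A routing is then a sign vector \(\varepsilon\), and the errors on the \(i\)th pair are \(\pm(H\varepsilon)_i/2\). Since \(\|H\varepsilon\|_2=n\), some arc is overloaded by at least \(\sqrt n/2\). Thus Theorem~\ref{thm:main} fails if the routing must use the paths of an arbitrarily prescribed decomposition of \(x\).

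The rank condition alone does not suffice on trees. Take a complete binary tree of depth \(h\), with a row for each leaf. Give each internal node the vector that equals \(1/2\) below its left child, \(-1/2\) below its right child, and zero elsewhere. The interaction across each tree edge has rank at most one. Yet for every choice of signs, following the positive side from the root reaches a row with sum \(h/2\). An extension to bounded treewidth would have to use more about flows than we use here.

\section{Conclusion}

In acyclic networks of bounded pathwidth, a fractional single-source flow can be made unsplittable at no extra cost with two-sided error \(O(D)\). More generally, chaining gadgets of bounded rounding constant along bounded interfaces keeps the constant bounded. Any family of instances with \(\tau^\star\to\infty\), whatever independence systems it realises, must have pathwidth \(\Omega((\tau^\star)^{1/8})\).

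Two questions remain close at hand. The first is the bounded-treewidth case raised in \cite{afrasyab}. The second is whether the dependence on pathwidth can be made logarithmic.

\appendix
\section{Computation for fixed width}

\begin{proposition}\label{prop:alg}
For fixed \(w\) and rational data, a routing as in Corollary~\ref{cor:main} can be computed in deterministic polynomial time.
\end{proposition}

\begin{proof}
For fixed \(w\), a path decomposition of width at most \(w\) can be found in linear time \cite{bodlaender}. Each terminal has at most \(2^R\) traces. Their probabilities, their conditional mean loads, and the vectors \(\beta_i^{uv}\) are obtained by dynamic programming in topological order.

In Section~\ref{sec:line}, the seminorm \(v\mapsto\Delta_i(u,v)\) is the maximum of at most \(2|A|^{R+1}\) linear forms. To decide whether \([p',q']\) has a frame \((u,v)\), maximise each form of \(\Delta_{q'}(u,\cdot)\) over
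\[
\{v\in U_{p'}:\Delta_{p'}(u,v)\le1\},
\]
and check whether some optimum is at least \(1/2\). These are linear programs. A frame arises from at most \(R\) successive programs, so its encoding length is polynomial for fixed \(R\).

In every application of Lemma~\ref{lem:vertex}, choose a vertex that minimises the expected cost of the represented laws. This objective is linear. Replace each final random draw by a cheapest value in its support. The expected cost starts at \(c^Tx\) and never increases, and the error bounds hold for every choice of vertices.

After each step in Lemma~\ref{lem:complete}, at most \(|T|+R+1\) histories have positive weight. Each has at most two extensions, and its conditional mean is computed from \eqref{eq:bridges}. Finally, the systems \eqref{eq:tests} and \eqref{eq:sweep} depend on earlier steps only through the chosen traces and the current supports. Encoding lengths therefore stay polynomial throughout the sweeps.
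\end{proof}

\end{document}
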